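# The Cardinality of Worst-Case Hidden Confounders for Continuous-Valued Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis for a continuous treatment produces a band of dose-response curves. Under the continuous marginal sensitivity model (CMSM) with parameter Λ, a binary hidden confounder can reach the edge of the sharp band at any single dose. We ask how many values a confounder needs to produce whole curves. The answer is independent of the data and depends on the arithmetic of Λ. A confounder with $k$ values suffices exactly when $1/(1+\Lambda)$ is the value of a win–lose game with $k$ columns. No finite confounder suffices for irrational Λ, and for bounded $\Lambda=a/b$ in lowest terms the minimum is $(2+o(1))\log a/\log\log a$. We also determine the worst-case fraction of the band that is lost with $k$ values. It is $(\Lambda-1)/(2\Lambda-1)$ for $k=2$, and $k^{-(1+o(1))k}$ for almost every Λ. If propensity ratios must be continuous in the dose, it is $(1+o(1))/k$ for every Λ.

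## 1 Introduction

Questions about continuous treatments usually concern a whole curve. A physician asks whether a drug helps throughout its dosing range, and a climate scientist asks whether clouds keep thickening as aerosol is added. Observational data cannot settle such questions when confounders are missing, so analysts bound the strength of confounding and report a band.

Jesson et al. [1] introduced the CMSM for this purpose. They test it on data with a binary hidden confounder. In their climate application, they interpret a curve along the top of the band as a scientific hypothesis. Such a curve must come from one confounder acting at every dose. How complicated must that confounder be?

Later work found the sharp interval at each dose, with no limit on the confounder's cardinality [2, 3]. We determine what a limit costs. We reduce the problem to a finite design problem and find the minimal size asymptotically, including its leading constant. We then show that approximation can be very cheap or very expensive. For almost every Λ, recovering all but a fraction $\varepsilon$ of the band takes about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ latent classes. It takes about $1/\varepsilon$ classes if their propensity ratios are continuous.

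## 2 Problem Setting

We condition on a covariate value $x$ and omit it from the notation. The treatment $T$ has a positive density $p(t)$ on an interval. Given $T=t$, the outcome has law $P_t$, with a density and a finite mean $\tilde\mu(t)$. The **dose-response curve** is $\mu(t)=\mathbb E[Y_t]$. Throughout,

$$\Lambda>1,\qquad \theta=\frac1{1+\Lambda}.$$

**Definition 1.** A *$k$-state model* has a confounder $U$ with at most $k$ values, of probabilities $\pi_u>0$. Given $U=u$, the treatment has density $p(t\mid u)$, and $Y_t$ has law $Q_{t,u}$ and is independent of $T$. With $r_u(t)=p(t\mid u)/p(t)$, we require for almost every $t$ that

$$\Lambda^{-1}\le r_u(t)\le\Lambda,\qquad \sum_u\pi_u r_u(t)Q_{t,u}=P_t .$$

The model *realizes* a curve $f$ if $\mu=f$ almost everywhere.

**Remark.** This is the CMSM imposed on the confounder, as in [2] and in the synthetic experiment of [1]. It implies the bound on $p(t\mid y_t)/p(t)$ by which [1] defines the model. That weaker bound does not limit the effect of $U$ on $T$, so our counts concern Definition 1.

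Split $P_t=(1-\theta)P_t^{\rm lo}+\theta P_t^{\rm hi}$ at a $(1-\theta)$-quantile $q_t$, and let $m_t^{\rm lo},m_t^{\rm hi}$ be the means of the two parts. The sharp upper bound [2, 3] is

$$\mu^+(t)=\theta m_t^{\rm lo}+(1-\theta)m_t^{\rm hi}=\min_q\Big\{q+\mathbb E_{P_t}\big[\Lambda(Y-q)_+-\Lambda^{-1}(q-Y)_+\big]\Big\}.\tag{1}$$

The objective is convex and its derivative vanishes at $q_t$. The lower bound $\mu^-$ is obtained by reflecting $Y$. The intervals of [1] contain $[\mu^-,\mu^+]$.

For $0\le\varepsilon\le1$, let $\mathcal B_\varepsilon$ be the set of measurable curves $f$ with

$$\varepsilon\tilde\mu+(1-\varepsilon)\mu^-\le f\le\varepsilon\tilde\mu+(1-\varepsilon)\mu^+ .$$

Thus $\mathcal B_0$ is the **sharp band**, and $\mathcal B_\varepsilon$ shrinks it toward the unadjusted curve.

## 3 Methods

Write $r_u(t)=\Lambda^{-1}+(\Lambda-\Lambda^{-1})\alpha_u(t)$, with $\alpha_u(t)\in[0,1]$. The densities $p(t\mid u)$ average to $p(t)$ and each integrates to one. These two facts are equivalent to

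$$\sum_u\pi_u\alpha_u(t)=\theta\quad\text{for almost every }t,\qquad \mathbb E[\alpha_u(T)]=\theta\quad\text{for every }u.\tag{2}$$

At a single dose the second condition imposes nothing, because it can be restored at other doses. Two states, with $\pi=(\theta,1-\theta)$ and $\alpha=(1,0)$, then reach the bound. For a whole curve both conditions matter.

### 3.1 Realizing the Whole Band

**Definition 2.** A *$\theta$-design* is a probability vector $\pi$ on a finite set, together with a random subset $A$, such that $\pi(A)=\theta$ almost surely and $\mathbb P(u\in A)=\theta$ for every $u$.

**Theorem 1.** *For every observed distribution, the following are equivalent.*

1. *Some $k$-state model has $\mu(t)\in\{\mu^-(t),\mu^+(t)\}$ for almost every $t$.*
2. *Every curve in $\mathcal B_0$ is realized by a $k$-state model.*
3. *There is a $\theta$-design on at most $k$ points.*
4. *Some zero-sum matrix game with entries in $\{0,1\}$ and at most $k$ columns has value $\theta$.*

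*When these hold, one joint law of $(U,T)$ serves all curves in $\mathcal B_0$.* Proof in Appendix A.

Let $K(\Lambda)$ be the least such $k$, or $\infty$ if there is none.

**Remark.** The same design works at every $x$, so $U$ can be taken independent of the covariates. Conversely, suppose the average curve equals a finite $\mathbb E[\mu^+(X,t)]$ for almost every $t$. Then the conditional curve equals $\mu^+$ for almost every $(x,t)$. So $K(\Lambda)$ is also the count for the average dose-response curve.

### 3.2 Counting the States

Let $D_k$ be the largest determinant of a $k\times k$ binary matrix. It is nondecreasing in $k$, and Hadamard's inequality gives

$$D_k\le H_k:=(k+1)^{(k+1)/2}\,2^{-k}.$$

**Theorem 2.** *$K(\Lambda)$ is finite if and only if Λ is rational. If $\Lambda=a/b$ in lowest terms, then $a\le D_{K(\Lambda)}$. For fixed $\Lambda_0$, uniformly over $1<a/b\le\Lambda_0$,*

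$$K(a/b)=(2+o(1))\frac{\log a}{\log\log a}\qquad(a\to\infty).$$

*More precisely, if $R\ge4$ solves $(R/4)^{R/2}=a$, then*

$$R-O(1)\le K(a/b)\le R+O(R^{0.525}\log R).\tag{3}$$

Proof in Appendices B and C.

The obvious design rotates an arc of $b$ points around a cycle of $a+b$ points. To get a much smaller one, we first solve the weight equations modulo one, where positivity is no constraint. We then repair the integer parts with a few extra states.

### 3.3 The Cost of Too Few States

Let $\varepsilon_k(\Lambda)$ be the infimum of those $\varepsilon$ such that, for every observed distribution, each curve in $\mathcal B_\varepsilon$ is realized by a $k$-state model. Define $\varepsilon_k^{\rm c}(\Lambda)$ in the same way, with every $r_u$ required to be continuous. When $p(t)$ is continuous, this just asks that each $p(t\mid u)$ be continuous.

**Theorem 3.**

*(a) For every Λ, $\ \varepsilon_2(\Lambda)=(\Lambda-1)/(2\Lambda-1)$.*

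*(b) For Lebesgue-almost every Λ, and for every irrational algebraic Λ, we have $\varepsilon_k(\Lambda)=k^{-(1+o(1))k}$. For almost every Λ, more precisely,*

$$\varepsilon_k(\Lambda)=\Big(\frac{4+o(1)}{k}\Big)^k.\tag{4}$$

*(c) For every Λ, $\ 1/k\le\varepsilon_k^{\rm c}(\Lambda)\le 1/k+O_\Lambda(k^{-3/2})$.*

Proof in Appendix D.

The upper bounds in (3) and (4) use a matrix construction from the preprint [4]. All other claims, including the leading-order asymptotics, are proved without it.

**Remark.** The lower bound in (c) has a simple cause. Some state has probability at least $1/k$. Its propensity ratio averages to one, so by continuity it equals one at some dose. At that dose the state contributes no bias.

## 4 Related Works

**Sharp Sensitivity Bounds.** The CMSM [1] adapts Tan's model [5] for binary treatments. In that setting, the worst-case propensity for the mean of a continuous potential outcome takes two values per covariate level [6]. Frauen et al. [2] and Baitairian et al. [3] give the bound (1). Dalal and Tchetgen Tchetgen [7] study related models with dose-dependent sensitivity parameters. These works do not restrict the number of confounder values.

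**Finite Latent Variables.** Binary confounders have long been used in sensitivity analysis [8]. When all observed variables are finite, finite latent variables lose no generality [9, 10]. The closest question to ours is that of Jun and Zincenko [11]. For a binary treatment and finite-mixture outcomes, they find the number of latent types beyond which the identified set stops growing. Theorem 2 shows that under the CMSM no finite number gives the whole band unless Λ is rational. We know of no earlier cardinality results for this model.

**Arithmetic of Binary Matrices.** Values of win–lose games are reciprocals of fractional covering numbers, whose possible values are studied in [12]. Our lower bound uses the balanced collections of Shapley [13] and the classical Cramer–Hadamard argument.

Alon and Vũ [14] construct binary systems with denominators of size $k^{(1/2+o(1))k}$. The preprint [4] obtains any prescribed denominator, at nearly optimal order, for a nonnegative solution of $Mx=\mathbf 1$. It credits Shitov with the leading order for prescribed determinants. A design needs more: the numerator is prescribed too, and the transposed system must also have a nonnegative solution. Lemma 4 supplies both at lower-order cost. The doubling chains it uses are a standard device; compare [15].

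## 5 Worked Examples

The experiments of [1] use $\Lambda=1.1$, $1.2$ and $1.6$. The table gives optimal designs for these values. The state weights are proportional to $\pi$. To draw $A$, choose a pattern with probability proportional to its frequency, then choose uniformly among the subsets with that pattern.

| Λ | $\theta$ | State weights | Patterns and frequencies | $K$ | $\varepsilon_2$ |
|---|---|---|---|---|---|
| 1.1 | 10/21 | 2,2,2,3,3,4,5 | {5,3,2}: 10; {4,3,3}: 4; {4,2,2,2}: 6; {3,3,2,2}: 1 | 7 | 1/12 |
| 1.2 | 5/11 | 1,1,1,2,3,3 | {3,2}: 4; {3,1,1}: 6; {2,1,1,1}: 1 | 6 | 1/7 |
| 1.6 | 5/13 | 1,1,1,2,3,5 | {5}: 5; {3,2}: 2; {3,1,1}: 3; {2,1,1,1}: 3 | 6 | 3/11 |

Optimality follows from $a\le D_K$ and the values $D_5=5$, $D_6=9$ [16]. Under Definition 1, following the top of the sharp band at $\Lambda=1.1$ therefore takes seven hidden states, whatever the data. With continuous propensity ratios, no finite number is enough (Appendix D).

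## Appendix A. Theorem 1

We drop $t$ where it is fixed. Put

$$\delta(t)=\sum_u\pi_u\min\{\alpha_u(t),1-\alpha_u(t)\}.$$

**Lemma 1.** *In every $k$-state model, for almost every $t$,*

$$\mu^+-\mu\ge(1-\Lambda^{-2})\sum_u\pi_u\min\{\alpha_u,1-\alpha_u\}\,\mathbb E_{Q_u}|Y-q_t|.$$

*Proof.* Substitute $P_t=\sum_u\pi_ur_uQ_u$ in (1) with $q=q_t$, and subtract $\mu=q+\sum_u\pi_u\mathbb E_{Q_u}[Y-q]$. This gives

$$\mu^+-\mu=\sum_u\pi_u\mathbb E_{Q_u}\big[(\Lambda^2-1)\alpha_u(Y-q)_++(1-\Lambda^{-2})(1-\alpha_u)(q-Y)_+\big].$$

Now use $\Lambda^2-1\ge1-\Lambda^{-2}$. ∎

Define

$$\ell(\alpha)=\frac{\alpha(1-\alpha)}{\alpha(1-\alpha)+(\alpha-\theta)^2}\in[0,1].$$

**Lemma 2.** *Suppose $(\pi,\alpha)$ satisfies (2) and $\sum_u\pi_u\ell(\alpha_u(t))\le\varepsilon$ for all $t$. Then every curve in $\mathcal B_\varepsilon$ is realized with this $(\pi,\alpha)$.*

*Proof.* Define probability laws

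$$Q_u^+=\frac{\Lambda\alpha_uP^{\rm lo}+\Lambda^{-1}(1-\alpha_u)P^{\rm hi}}{r_u}.$$

By (2) and $\Lambda\theta=1-\theta$, we have $\sum_u\pi_ur_uQ_u^+=P_t$. The denominator of $\ell(\alpha_u)$ equals $\theta(1-\theta)r_u$, so

$$\frac{1-\alpha_u}{\Lambda r_u}=1-\alpha_u-(1-2\theta)\ell(\alpha_u).$$

Write $\bar\ell=\sum_u\pi_u\ell(\alpha_u)$. The law $\sum_u\pi_uQ_u^+$ puts weight $1-\theta-(1-2\theta)\bar\ell$ on $P^{\rm hi}$, so its mean is $\bar\ell\tilde\mu+(1-\bar\ell)\mu^+$.

Reflecting $Y$ gives kernels $Q_u^-$ that match the data with the same $(\pi,\alpha)$ and have mean $\bar\ell\tilde\mu+(1-\bar\ell)\mu^-$. Mixing $Q^+$ and $Q^-$ with a weight depending on $t$ realizes every measurable curve between the two. All these kernels are measurable, being built from the conditional quantile function. ∎

*Proof of Theorem 1.* The implication 2⇒1 is immediate.

For 1⇒3, note that $Q_u\ll P_t$, so $\mathbb E_{Q_u}|Y-q|>0$ for every $q$. Lemma 1 and its reflection force $\alpha_u(t)\in\{0,1\}$ almost everywhere. By (2), $A=\{u:\alpha_u(T)=1\}$ gives a design.

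For 3⇒2, discard points of weight zero. Partition the dose range into intervals indexed by the possible values $S$ of $A$, with probabilities $\mathbb P(A=S)$. Set $\alpha=\mathbf 1_S$ on the interval for $S$, and apply Lemma 2 with $\varepsilon=0$.

For 3⇒4, use the possible vectors $\mathbf 1_A$ as rows. The strategies $\pi$ and the law of $A$ each give payoff $\theta$ against every pure reply. For 4⇒3, restrict the matrix to the supports of a pair of optimal strategies. Complementary slackness gives both design equations. ∎

## Appendix B. The Arithmetic Obstruction

Let $\mathcal F_k$ be the set of fractions $b/(a+b)$ with integers $0\le a,b\le D_k$, not both zero.

**Lemma 3.** *If $(\pi,\alpha)$ has at most $k$ states and satisfies (2), then $\operatorname{dist}(\theta,\mathcal F_k)\le2\,\mathbb E[\delta(T)]$.*

*Proof.* Let $\mathcal P$ be the polytope of laws on subsets of the states under which all states have the same inclusion probability. Let $\nu$ be a vertex, with inclusion probability $v$. We claim that $v\in\mathcal F_k$. This is clear for $v\in\{0,1\}$, so suppose $0<v<1$.

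The vectors $\mathbf 1_S$ with $\nu_S>0$ are linearly independent. Indeed, suppose $\sum_Sc_S\mathbf 1_S=0$. For small $\eta$, both $\nu\pm\eta c$ normalize to points of $\mathcal P$, and $\nu$ lies between these points. So $c$ is a multiple of $\nu$, and $v>0$ forces $c=0$.

Choose independent rows of the system $\sum_S(\nu_S/v)\mathbf 1_S=\mathbf 1$. By Cramer's rule, $1/v=\sum_S\nu_S/v$ is rational with denominator at most $D_k$. Taking complements preserves the vertices of $\mathcal P$, so the same holds for $1/(1-v)$. This proves the claim.

Given $T$, put each $u$ in $A$ independently with probability $\alpha_u(T)$. By (2), the law of $A$ lies in $\mathcal P$, and

$$\mathbb E|\pi(A)-\theta|\le\mathbb E\sum_u2\pi_u\alpha_u(T)(1-\alpha_u(T))\le2\,\mathbb E[\delta(T)].$$

This law is a mixture of vertices. Under a vertex with inclusion probability $v$, we have $\mathbb E\,\pi(A)=v$, so $\mathbb E|\pi(A)-\theta|\ge|v-\theta|$. Averaging over the mixture completes the proof. ∎

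A design has $\delta=0$, so $\theta\in\mathcal F_K$. Hence $\Lambda=a/b$ with $a\le D_K\le H_K$. This gives all the lower bounds in Theorem 2. The cyclic design of Section 3.2 gives finiteness for every rational Λ.

## Appendix C. Constructing Small Designs

Consider a finite set whose elements carry labels in $\mathbb R/\mathbb Z$. Call a subset *null* if its labels sum to zero. For a real function $h$ on the set, write

$$h(S)=\sum_{u\in S}h(u),\qquad \|h\|=\max_{S\text{ null}}|h(S)|.$$

An *$a$-system of cost $C\ge1$* is a labelled set with an element $v_*$ of label $1/a$ such that $|h(v_*)|\le C\|h\|$ for all $h$.

A *doubling chain* of length $d$ has elements $g_0,\dots,g_d$, where $g_i$ has label $2^i\xi$. For each $i<d$ it also has two elements $g_i',g_i''$ of label $-2^i\xi$. The sets $\{g_i,g_i'\}$, $\{g_i,g_i''\}$ and $\{g_i',g_i'',g_{i+1}\}$ are null. Hence $|h(g_{i+1})-2h(g_i)|\le3\|h\|$, and by induction

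$$|h(g_i)-2^ih(g_0)|\le3(2^i-1)\|h\|.\tag{5}$$

### C.1 From Congruences to Designs

**Lemma 4.** *Suppose an $a$-system of size $n$ and cost $C$ exists. Then every $\Lambda=a/b>1$ satisfies*

$$K(\Lambda)\le s+O(\Lambda\sqrt s),\qquad s=n+3\lceil\log_2C\rceil+\lceil5\Lambda\rceil+1.$$

*Proof.* Set

$$d=\lceil\log_2C\rceil,\quad c=\lceil5\Lambda\rceil,\quad \tau=\lceil\sqrt s\rceil,\quad W=\lceil4\tau^2/\theta\rceil,\quad \sigma=W/\Lambda.$$

Then $a\sigma$ is an integer and $\sigma=\theta(\sigma+W)$. We construct weights of total $\sigma+W$ and a random set of weight $\sigma$ that contains each element with probability $\theta$.

*Step 1: reduce the cost.* Put $\xi=-c\sigma$ and multiply all labels by the integer $2^da\xi$. Null sets stay null, and $v_*$ now has label $2^d\xi$. Attach a doubling chain with $g_d=v_*$, and call the resulting set $V_0$.

By (5), $|h(g_0)|\le4\|h\|$ for all $h$ on $V_0$. By the separation theorem, $\mathbf 1_{\{g_0\}}$ lies in the convex hull of the vectors $\pm4\,\mathbf 1_S$ with $S$ null. Thus

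$$\mathbf 1_{\{g_0\}}=\sum_{S\subseteq V_0\text{ null}}\gamma_S\mathbf 1_S,\qquad\sum_S|\gamma_S|\le4.$$

Add a set $\Gamma$ of $c$ elements labelled $\sigma$, so that $S_0=\Gamma\cup\{g_0\}$ is null. Add one more element, labelled so that all labels sum to $\sigma$. The resulting set $V$ has $s$ elements.

*Step 2: solve the problem modulo one.* Let $\kappa=(1-\theta)/c$, and let $\rho$ be uniform on $\Gamma$. Draw a set $A_1$ from two groups.

- The first group has total probability $1-\theta$. It assigns $\kappa(\gamma_S)_+$ to each $S\cup\{\rho\}$ and the remainder to $\{\rho\}$.
- The second group has total probability $\theta$. It assigns $\kappa(-\gamma_S)_+$ to each $V\setminus S$, assigns $\kappa$ to $V\setminus S_0$, and assigns the remainder to $V$.

The remainders are nonnegative because $4\kappa\le1-\theta$ and $5\kappa\le\theta$. Every possible $A_1$ has label sum $\sigma$ modulo one. Moreover,

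$$\mathbb E\,\mathbf 1_{A_1}=\theta\mathbf 1_V+\kappa\mathbf 1_\Gamma+\kappa\sum_S\gamma_S\mathbf 1_S-\kappa\mathbf 1_{S_0}=\theta\mathbf 1_V.$$

*Step 3: repair the integer part.* Lift the labels to weights $w(u)\in(0,1]$. Both

$$F=\sigma+W-w(V)\qquad\text{and}\qquad Z=\sigma-w(A_1)$$

are integers, and $W-\tau^2\le F\le2W$. The variable $Z-\theta F=\theta w(V)-w(A_1)$ has mean zero and absolute value at most $\tau^2$.

Write $F=n_1+\tau n_2$ with integers $n_1,n_2$ and $\tau/\theta\le n_1<\tau/\theta+\tau$. The choice of $W$ gives $\tau/\theta\le n_2=O(\tau/\theta)$. Add $n_1$ elements of weight $1$ and $n_2$ elements of weight $\tau$.

Put $I^*=\theta n_2+(Z-\theta F)/\tau$. Since $\theta n_2\ge\tau$ and $\theta<1/2$, we have $I^*\in[0,n_2]$. Round $I^*$ randomly, without bias, to a neighbouring integer $I_2$. Then

$$I_1:=Z-\tau I_2=\theta n_1+\tau(I^*-I_2)$$

is an integer in $[0,n_1]$, and $\mathbb E I_i=\theta n_i$ for $i=1,2$.

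Form $A$ by adding to $A_1$ uniformly chosen sets of $I_1$ new elements of weight $1$ and $I_2$ new elements of weight $\tau$. Then $A$ has weight $\sigma$ and contains every element with probability $\theta$. Normalizing the weights gives a design on $s+n_1+n_2$ points. ∎

### C.2 A Small System for Every Modulus

**Lemma 5.** *As $a\to\infty$, there are $a$-systems of size at most $(2+o(1))\log a/\log\log a$ with $\log C=O((\log\log a)^2)$.*

*Proof.* Let $j\ge3$ and $m=2^j-1$. Let $G$ be the $m\times m$ binary matrix of inner products modulo two between the nonzero vectors of $\mathbb F_2^j$. Counting gives $G^2=2^{j-2}(I+J)$, where $J$ is the all-ones matrix. For $L\ge1$, put $B=2^{(j-2)L}$ and $E=m^{2L}$. Then

$$G^{2L}=BI+B'J,\qquad 0\le B'\le E,\quad 2\le B\le E.$$

Suppose $a\le B^{m-2}$. Choose a multiple $N$ of $a$ in $[B^{m-2},B^{m-1})$. Its base-$B$ digits $d_1,\dots,d_{m-1}$ define

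$$N_0=0,\qquad N_i=BN_{i-1}+d_i,\qquad N_{m-1}=N.$$

Let $\mathbf n=(N_1,\dots,N_{m-1},-\sum_iN_i)$. The system consists of:

- a doubling chain of length $\log_2B$, with $g_0=v_*$ labelled $1/a$;
- layers $x^l=(x^l_1,\dots,x^l_m)$ for $0\le l\le2L$, labelled by $(-G)^l\mathbf n/a$;
- elements $y_i$ labelled $-N_i/a$, for $1\le i<m$.

Since $J\mathbf n=0$, the last layer has labels $B\mathbf n/a$. The following sets are therefore null:

1. the whole layer $x^0$, and the singleton $\{x^0_{m-1}\}$;
2. $\{x_i^{l+1}\}\cup\{x^l_{i'}:G_{ii'}=1\}$;
3. $\{y_i,x_i^0\}$;
4. $\{y_i,x_{i-1}^{2L}\}$ together with the $g_e$ for which $2^e$ occurs in the binary expansion of $d_i$, omitting $x^{2L}_0$ when $i=1$.

Let $\|h\|\le1$. Write $z=h(v_*)$ and $h_i^l=h(x_i^l)$, and set $h_0^0=0$. Sets of type 2 give

$$\|h^{2L}-G^{2L}h^0\|_\infty\le\sum_{l<2L}m^l\le E.$$

Type 1 then gives $\|h^{2L}-Bh^0\|_\infty\le2E$. Types 3 and 4, with (5), give

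$$|h_i^0-Bh_{i-1}^0-d_iz|\le2+2E+3B\le7E.$$

Multiplying by $B^{m-1-i}$ and summing over $i$ yields $|h^0_{m-1}-Nz|\le14EB^{m-2}$. As $|h^0_{m-1}|\le1$, we obtain $|z|\le15E$. So the cost is at most $15m^{2L}$, and the size is at most $(2L+2)m+3Lj$.

Finally, put $\beta=\log_2a$ and choose

$$j=\Big\lfloor\log_2\frac{\beta}{(\log_2\beta)^2}\Big\rfloor,\qquad L=\Big\lceil\frac{\beta}{(j-2)(m-2)}\Big\rceil.$$

Then $a\le B^{m-2}$, $j\sim\log_2\beta$ and $L\asymp\log\beta$. The size bound is $(2+o(1))\beta/\log_2\beta$, and $\log C=O(\log^2\beta)$. ∎

Lemmas 4 and 5 prove the leading-order upper bound in Theorem 2.

### C.3 The Refinement (3)

We use Theorem 5.2 of [4]. For every positive integer $a$, with $R$ as in Theorem 2, it gives a nonsingular binary matrix $M$ of order $n\le R+O(R^{0.525})$ such that $|\det M|=a$ and some coordinate of $M^{-1}\mathbf 1$ equals $1/a$.

Label the columns by $M^{-1}\mathbf 1$. Every row is then a null set, so $\|Mh\|_\infty\le\|h\|$. By Cramer's rule, the entries of $M^{-1}$ are at most $H_n/a$ in absolute value. We therefore have an $a$-system of cost $nH_n/a=\exp O(R^{0.525}\log R)$. Lemma 4 gives the upper bound in (3). ∎

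## Appendix D. Theorem 3

### D.1 A Test Distribution

For $0<\eta\le1/4$, let $P^{\rm lo}_t$ be uniform on $[0,\eta]$ and $P^{\rm hi}_t$ uniform on $[1-\eta,1]$, for every $t$. Then $\mu^+-\tilde\mu=(1-2\theta)(1-\eta)$. Suppose a $k$-state model realizes the top curve of $\mathcal B_\varepsilon$.

Lemma 1 with $q_t=1/2$ gives $\varepsilon\ge(1-\Lambda^{-2})\delta(t)/4$ almost everywhere. By Lemma 3,

$$\varepsilon_k(\Lambda)\ge\tfrac18(1-\Lambda^{-2})\operatorname{dist}(\theta,\mathcal F_k).\tag{6}$$

Next put $f_u=Q_u([1-\eta,1])$, so that $\sum_u\pi_ur_uf_u=\theta$. Rounding $Y$ to $\{0,1\}$ changes each of $\mu$ and $\tilde\mu$ by at most $\eta$. Hence, almost everywhere,

$$\Delta(t):=\sum_u\pi_u(1-r_u)f_u\ge(1-\varepsilon)(1-2\theta)-3\eta.\tag{7}$$

### D.2 Part (a)

Take $\pi=(1/2,1/2)$. Let $\alpha=(0,2\theta)$ below the median dose and $\alpha=(2\theta,0)$ elsewhere. Lemma 2 gives

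$$\varepsilon_2\le\tfrac12\ell(2\theta)=\frac{\Lambda-1}{2\Lambda-1}.$$

Conversely, use the test distribution and assume $\pi_1\ge1/2$. Since $\mathbb E\,r_1(T)=1$, we have $r_1\ge1$ with positive probability. At those doses, $\sum_u\pi_ur_u=1$ forces every $r_u\le2-\Lambda^{-1}$. Hence

$$1-\theta=\sum_u\pi_ur_u(1-f_u)\le(2-\Lambda^{-1})(1-\theta-\Delta).$$

This rearranges to $\Delta\le(1-2\theta)\Lambda/(2\Lambda-1)$. Combine it with (7) and let $\eta\to0$. ∎

### D.3 Part (b)

Suppose $|a-\Lambda b|\ge b^{-1-o(1)}$ for all integers $a$, as $b\to\infty$. This holds for irrational algebraic Λ by Roth's theorem [17]. For almost every Λ, the Borel–Cantelli lemma gives the stronger bound

$$|a-\Lambda b|\ge \frac{c_\Lambda}{b\log^2(2b)}\qquad(b\ge1).\tag{8}$$

For the lower bound, note that

$$\Big|\theta-\frac b{a+b}\Big|=\frac{|a-\Lambda b|}{(1+\Lambda)(a+b)}.$$

Thus (6) gives $\varepsilon_k\ge H_k^{-2-o(1)}=k^{-(1+o(1))k}$.

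For the upper bound, (1) gives

$$\frac{\mu^+-\tilde\mu}{\Lambda-1}=\min_q\mathbb E_{P_t}\big[(Y-q)_++\Lambda^{-1}(q-Y)_+\big],$$

which is nonincreasing in Λ. The same holds for the lower half of the band. A model that is valid at $\Lambda'\in(1,\Lambda]$ is also valid at Λ, so

$$K(\Lambda')\le k\quad\Longrightarrow\quad\varepsilon_k(\Lambda)\le\frac{\Lambda-\Lambda'}{\Lambda-1}.\tag{9}$$

By Theorem 2, there is $M_k=k^{(1/2-o(1))k}$ such that $K(a/b)\le k$ whenever $a\le M_k$ and $1<a/b\le\Lambda$. The continued-fraction convergents $a_i/b_i$ lie alternately below and above Λ, and satisfy $|a_i-\Lambda b_i|<1/b_{i+1}$. Our hypothesis therefore gives $b_{i+1}=b_i^{1+o(1)}$.

Take the last convergent below Λ with numerator at most $M_k$. Its denominator is $M_k^{1-o(1)}$, so it lies within $M_k^{-2+o(1)}$ of Λ. Now (9) gives $\varepsilon_k\le k^{-(1-o(1))k}$.

Under (8), the factors $H_k^{o(1)}$ and $M_k^{o(1)}$ above are at most polynomial in $k$. By (3), we may take $M_k=(k/4)^{k/2}e^{o(k)}$, and $H_k$ has the same form. This proves (4). ∎

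### D.4 Part (c)

*Lower bound.* Use the test distribution and assume $\pi_1\ge1/k$. The continuous function $r_1$ has mean one, so $r_1(t_0)=1$ for some $t_0$. By continuity, the constraints on the $r_u$ hold at every dose.

Convexity gives $(1-r_u)_+\le(1-\Lambda^{-1})(1-\alpha_u)$. Summing over $u\ne1$ and using (2) with $\alpha_1(t_0)=\theta$,

$$\sum_u\pi_u(1-r_u(t_0))_+\le(1-\Lambda^{-1})(1-\theta)(1-\pi_1)\le(1-2\theta)(1-1/k).$$

The function $\sum_u\pi_u(1-r_u(t))_+$ is continuous and is at least $\Delta(t)$. It therefore satisfies the lower bound in (7) at $t_0$ as well. Letting $\eta\to0$ gives $\varepsilon^{\rm c}_k\ge1/k$.

*Upper bound.* We move an arc around a circle one endpoint at a time, and use a second circle of light states to offset its changes in length. Let $k$ be large and $m=\lfloor\sqrt k\rfloor$. Let $n$ be the largest multiple of $m$ with $n\le k-m$.

The states are the unit cells of $\mathbb R/n\mathbb Z$, each of weight $1$, and the unit cells of $\mathbb R/m\mathbb Z$, each of weight $\omega=2/(m\theta)$. Let $\pi$ be proportional to these weights. Put $z=n\,\mathbb P(T\le t)$, which is continuous in $t$ and uniform on $[0,n]$ when $t=T$.

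Let $j=\lfloor n\theta\rfloor$. Choose continuous functions $\phi,\psi$, each increasing by one when $z$ increases by one, as follows.

- On $[0,1/2]$, let $\phi=0$. Let $\psi$ travel from $j$ to $j+1$ inside $[j-1,j+2]$, with mean value $2n\theta-j-1/2$. This is possible because that value is interior to the interval.
- On $[1/2,1]$, let $\phi(z)=2z-1$ and $\psi=j+1$.

Then $e=\psi-\phi-n\theta$ has period one and mean zero, and $|e|\le2$. On the first circle take the arc $[\phi(z),\psi(z)]$. On the second take the arc that starts at $zm/n$ and has length $m\theta-e(z)/\omega\in[0,m]$. Let $\alpha_u$ be the covered fraction of cell $u$, which is continuous in $t$.

The covered weight is always $\theta(n+m\omega)$. Shifting $z$ by $1$ rotates the first arc by one cell, and shifting it by $n/m$ rotates the second by one cell. So all cells of a circle have the same mean coverage, which is $\theta$ because $e$ has mean zero. This proves (2).

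One endpoint of the first arc is always an integer. At most one heavy cell and two light cells are therefore partly covered. Lemma 2 gives

$$\varepsilon_k^{\rm c}\le\frac{1+2\omega}{n+m\omega}=\frac1k+O_\Lambda(k^{-3/2}).\qquad∎$$

**Remark.** The obstructions are not special to the test distribution. Suppose the outcome densities are bounded by $\bar p$. The measure $\sum_u\pi_u\min\{\alpha_u,1-\alpha_u\}Q_u$ has mass $\delta(t)$ and density at most $\Lambda\bar p/2$. Lemma 1 then gives

$$\mu^+(t)-\mu(t)\ge\frac{1-\Lambda^{-2}}{2\Lambda\bar p}\,\delta(t)^2 .$$

So every $k$-state model falls short of $\mu^+$ by at least a constant times $\operatorname{dist}(\theta,\mathcal F_k)^2$ on a set of doses of positive probability. With continuous ratios, $\delta(t_0)\ge\theta/k$, and the shortfall near $t_0$ is at least a constant times $k^{-2}$. Without a density bound, Lemma 1 still makes the shortfall near $t_0$ strictly positive.
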